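# SOLUTION SETS OF WEIGHTED MULTIDIMENSIONAL SCALING: UNIVERSALITY AND A LINEAR LOWER BOUND FOR REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimizers of *STRESS* are considered modulo congruence, all weights and dissimilarities being positive. For every embedding dimension $m\ge2$, the connected components of such solution sets are, up to homeomorphism, exactly the connected components of compact real algebraic sets. For fixed $m$, the number of objects needed is linear in the length of the defining equations. It follows that a regularization which makes the Hessian positive definite needs, in the worst case, a number of constraints proportional to the number of objects. The weights in the examples are arbitrarily close to 1 but not equal, and the dissimilarities need not be metric.

**Key words:** multidimensional scaling, regularization, universality, real algebraic sets.

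**1. Introduction.** Multidimensional scaling represents $n$ objects by points $x_1,\dots,x_n\in\mathbb R^m$, the rows of a matrix $X$, which minimize the *STRESS* function

$$f(X)=\sum_{i<j}w_{ij}\bigl(d_{ij}(X)-\delta_{ij}\bigr)^2,\qquad d_{ij}(X)=|x_i-x_j|. \tag{1}$$

We call the problem *positive* if all $w_{ij}>0$ and all $\delta_{ij}>0$. Its *solution set* consists of the distance vectors $(d_{ij}(X))$ of the global minimizers.

Žilinskas (1996) proposed to regularize (1) by fixing $m$ coordinates, so as to obtain the positive definite Hessian required by the quadratic convergence theorem for conjugate gradients. For $m\ge2$ this leaves the rotations, which also make the Hessian singular (de Leeuw, 1988, 2024). The obvious repair is to fix $m(m-1)/2$ further coordinates. We ask how many constraints may really be needed and, more generally, which sets can be solution sets.

Large solution sets are known to occur when positivity is dropped. With zero weights, (1) describes linkages, and every closed smooth manifold occurs, in finitely many copies, as the moduli space of a planar linkage (Kapovich and Millson, 2002). Zero dissimilarities are springs of zero rest length, which permit continuous families of equilibria (Schenk *et al.*, 2007). These constructions do not pass to positive problems by perturbation. Indeed, (1) is a nearest point problem for a closed set, so its solution set is a single point for almost all $\delta$. Every pair of objects contributes a square root to (1), and all these terms must be compensated exactly. In related problems the outcome depends on the potential. Charges of one sign have finitely many equilibria (Enciso and Peralta-Salas, 2026), whereas some polynomial potentials have continua of central configurations (Nurowski, 2026).

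We prove that, for every $m\ge2$, finitely many copies of any nonempty compact real algebraic set form the solution set of a positive problem. For fixed $m$, the number of objects is linear in the number of variables and arithmetic operations in the equations. Section 2 gives the converse restriction, Sections 3–5 the construction, and Section 6 the lower bound for regularization.

Three known ideas are used. Stationarity is treated as a linear condition on the data, as in inverse scaling (de Leeuw and Groenen, 1997). Equations are split into elementary operations, as in Mnëv (1988). An equilibrium is stabilized by a large stiffness term, as in prestress stability (Connelly and Whiteley, 1996). The main new step is the exact compensation of the square roots in Section 4.

**2. A solution set consists of components of an algebraic set.** At a local minimum of a positive problem all distances are positive (de Leeuw, 1984; see also Žilinskas, 1996, Theorem 1). This restricts the possible solution sets.

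**Theorem 1.** *The solution set of a positive problem is a union of connected components of a compact real algebraic set.*

*Proof.* Suppose first that a global minimizer lies in a hyperplane. We use the convexity argument of full-dimensional scaling (de Leeuw, 1993). *STRESS* is a strictly convex function $\Phi$ of the vector $\Delta$ of squared distances, and $\Phi$ is differentiable at the minimizer. Lifting the points to heights $\sqrt t\,y_i$ shows that $\nabla\Phi(\Delta)$ has a nonnegative scalar product with every vector $((y_i-y_j)^2)$. Hence the same holds for the squared distance vector $\Delta'$ of any configuration. Scaling gives $\nabla\Phi(\Delta)\cdot\Delta=0$. Thus $\Phi(\Delta')>\Phi(\Delta)$ for $\Delta'\ne\Delta$, and the solution set is a point.

Otherwise all global minimizers span $\mathbb R^m$. Let $V$ be the set of real vectors $d$ such that $\sum w_{ij}(d_{ij}-\delta_{ij})^2=\min f$ and the matrix $(d_{in}^2+d_{jn}^2-d_{ij}^2)_{i,j<n}$ has rank at most $m$. This set is compact and algebraic, and the solution set is a closed subset of it. At a solution, $d>0$ and the matrix has $m$ positive eigenvalues. At nearby points of $V$, therefore, $d>0$ and the matrix is positive semidefinite of rank $m$. These points are solutions too, so the solution set is open in $V$. ∎

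COROLLARY. No component of the solution set of a positive problem is homeomorphic to a closed segment, since a real algebraic curve has an even number of half-branches at each point (Sullivan, 1971).

**3. Some spaces of rational functions.** Fix a set $A$ of 13 complex numbers $a=a'+ia''$ whose 26 real coordinates are algebraically independent over $\mathbb Q$. Define real analytic functions $\beta_a$ by

$$e^{i\beta_a(t)}=\frac{1-at}{1-\bar at},\qquad\beta_a(0)=0.$$

Then $\beta_a'(0)=-2a''\ne0$. For $D\subset A$, let $F(D)$ be the space of functions $p(t)/\prod_{a\in D}|1-at|^2$, where $p$ is a real polynomial of degree at most $2|D|$. Let $C(D)$ and $S(D)$ be its subspaces spanned by the cosines and by the sines of the sums $\sum_{a\in D}\pm\beta_a$.

**Lemma 1.** *If $|D|\ge7$, then $S(D)$ contains all $g\in F(D)$ with $g(0)=0$, and $C(D)$ contains all $g\in F(D)$ with $g'(0)=0$.*

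*Proof.* Put $u=|D|$, $T=1/t$, $\psi_a=T-a'$ and $\gamma_a=\psi_a^2-a''^2$. Then

$$\cos\beta_a=\frac{\gamma_a}{|T-a|^2},\qquad\sin\beta_a=\frac{-2a''\psi_a}{|T-a|^2}.$$

Let $\mathcal P_k$ denote the real polynomials in $T$ of degree at most $k$. Multiplication by $\prod|T-a|^2$ identifies $F(D)$ with $\mathcal P_{2u}$. Let $W_k(D)$ be spanned by the products over $a\in D$ in which $k$ factors are $\psi_a$ and the others are $\gamma_a$. By the addition formulas, $C(D)$ corresponds to the sum of the $W_k$ with even $k$, and $S(D)$ to the sum with odd $k$.

We claim that $W_2(D)=\mathcal P_{2u-2}$ for $u\ge6$. For $u=6$, by algebraic independence, it suffices to check this for one choice of six numbers. Take three numbers with $a'=0$ and three with $a'=1$, with $a''=1,2,3$ in each group. Let $g_0,g_1$ be the products of the $\gamma_a$ over the two groups. By Lagrange interpolation in $T^2$ and in $(T-1)^2$, the products with one $\psi$ from each group span the polynomials

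$$T(T-1)\cdot T^{2k}(T-1)^{2l},\qquad0\le k,l\le2.$$

Their span contains $T(T-1)\mathcal P_6$. The products with both $\psi$ from one group give $T^2g_1$, $(T-1)^2g_0$, $T^4g_1$ and $(T-1)^4g_0$. The first two complete $T(T-1)\mathcal P_6$ to $\mathcal P_8$, as their values at 0 and 1 show. The last two begin with $T^{10}-6T^9$ and $T^{10}-4T^9$, so $W_2=\mathcal P_{10}$. For $u>6$, take distinct $a,b\in D$. By induction $W_2(D)\supset\gamma_a\mathcal P_{2u-4}+\gamma_b\mathcal P_{2u-4}$, which equals $\mathcal P_{2u-2}$ because $\gamma_a,\gamma_b$ are coprime.

For $u\ge7$ we get $W_3(D)\supset\psi_a\mathcal P_{2u-4}+\psi_b\mathcal P_{2u-4}=\mathcal P_{2u-3}$. Also $W_1(D)$ contains two monic polynomials of degree $2u-1$ with different second coefficients. Thus $W_1+W_3=\mathcal P_{2u-1}$, which is the first assertion.

The space $W_2$ corresponds to the functions with $g(0)=g'(0)=0$. Moreover $1\in C(D)$, because $\prod|T-a|^2-\prod\gamma_a\in\mathcal P_{2u-2}$. This gives the second assertion. ∎

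Now let $\tau\in\mathbb R^3$, and let $\ell_1,\dots,\ell_{12}$ be the linear forms

$$\tau_1,\quad\tau_2,\quad\tau_3,\quad\tau_1+\tau_2,\quad\tau_1+\tau_3,\quad\tau_2+\tau_3,$$

each listed twice. Their squares span all quadratic forms. The index set $J=\{1,\dots,12\}\times A$ has 156 elements in 12 *blocks*. Let $\beta(\tau)\in\mathbb R^J$ have the components $\beta_a(\ell_k(\tau))$.

For $U\subset J$ with blocks $U_k\subset A$, let $F_U$ be spanned by the products $\prod_kg_k(\ell_k)$, $g_k\in F(U_k)$. This space increases with $U$. Let $C_U$ and $S_U$ be its subspaces spanned by $\cos(\rho\cdot\beta)$ and by $\sin(\rho\cdot\beta)$, $\rho\in\{\pm1\}^U$. Call $U$ *rich* if all $|U_k|\ge7$. Write $F=F_J$ and $F^{\mathbb C}=F+iF$.

A *type* is a vector $\varepsilon\in\{\pm1\}^J$. Put

$$v_\varepsilon=e^{i\varepsilon\cdot\beta/2},\qquad e_\varepsilon=v_\varepsilon^2.$$

All products $v_\varepsilon v_{\varepsilon'}$ belong to $F^{\mathbb C}$. Since each form is listed twice, there is a type $\varepsilon^0$ with $v_{\varepsilon^0}\equiv1$. In particular $v_\varepsilon\in F^{\mathbb C}$.

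**Lemma 2.** (a) *If $U$ is rich, then $F_U=C_U+S_U$ and $\prod_{\iota\in U}\cos\beta_\iota-1\in S_U$. In particular, the $e_\varepsilon$ span $F^{\mathbb C}$.*

(b) *Let $\lambda$ be a complex linear functional on $F^{\mathbb C}$ with $\operatorname{Re}\lambda(e_\varepsilon)=0$ for all $\varepsilon$. Then $\lambda(g)=i\omega g(0)+c\cdot\nabla g(0)$ for some $\omega\in\mathbb R$, $c\in\mathbb R^3$.*

*Proof.* Consider products $\prod g_k(\ell_k)$ with each $g_k$ taken from $C(U_k)$ or from $S(U_k)$. Those with an even number of factors of the second kind span $C_U$, and those with an odd number span $S_U$. Part (a) follows from Lemma 1 and the identity $\prod g_k-1=\sum_k(g_k-1)\prod_{l>k}g_l$, applied to $g_k=\prod_{a\in U_k}\cos\beta_a$.

In (b), the conditions for $\varepsilon$ and $-\varepsilon$ give $\operatorname{Re}\lambda=0$ on $C_J$ and $\operatorname{Im}\lambda=0$ on $S_J$. The space $F$ is spanned by the monomials $\prod\ell_k^{n_k}$, $n_k\le26$, divided by a common denominator. Let $F_0$ be spanned by those with some $n_k\ge2$. By Lemma 1 the corresponding factor lies in $C(A)\cap S(A)$. Hence $F_0\subset C_J\cap S_J$, and $\lambda$ vanishes on $F_0$.

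Each $\ell_k\ell_l$ is a combination of the squares of the forms, so all monomials of degree at least 2 give elements of $F_0$. Therefore $F_0$ consists of all $g\in F$ with $g(0)=0$ and $\nabla g(0)=0$, and $\lambda(g)=c_0g(0)+c\cdot\nabla g(0)$. Since $1\in C_J$, the number $c_0$ is imaginary. The functions $\sin(\varepsilon\cdot\beta)$ vanish at 0 and their gradients there span $\mathbb R^3$, so $c$ is real. ∎

**4. Exact balance of forces along a motion.** We identify the plane with $\mathbb C$. An object $j$ with angle $\theta_j$ and type $\varepsilon_j$ will move on the unit circle as $z_j=e^{i\theta_j}v_j^2$, where $v_j=v_{\varepsilon_j}(\tau)$. Suppose $\theta_l-\theta_j\equiv2\alpha\pmod{2\pi}$ with $0<\alpha<\pi$. For $v_j,v_l$ near 1,

$$d_{jl}=2\sin\bigl(\alpha+\arg(v_l/v_j)\bigr),\qquad\frac{z_j-z_l}{d_{jl}}=(\sin\alpha-i\cos\alpha)\,e^{i\theta_j}v_jv_l. \tag{2}$$

We want to compensate the forces along these unit vectors by a symmetric linear map. The obstruction to symmetry is measured by the following functions of $s,\tau\in\mathbb R^3$. For types $\varepsilon,\varepsilon'$ and $0<\alpha<\pi$, put $\sigma=(\varepsilon+\varepsilon')/2$, $\rho=(\varepsilon'-\varepsilon)/2$ and

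$$K_{\varepsilon,\varepsilon',\alpha}(s,\tau)=\bigl(d(\tau)-d(s)\bigr)Y^\sigma,$$

where $d=2\sin(\alpha+\rho\cdot\beta)$, $Y_\iota=e^{i(\beta_\iota(\tau)-\beta_\iota(s))}$ and $Y^\sigma=\prod Y_\iota^{\sigma_\iota}$.

**Lemma 3.** *The convex cone $\mathcal K$ generated by all $K_{\varepsilon,\varepsilon',\alpha}$ is a finite-dimensional linear space.*

*Proof.* There are finitely many types, and $K$ is linear in $(\cos\alpha,\sin\alpha)$. So the span of $\mathcal K$ is finite-dimensional. For $\sigma\in\{-1,0,1\}^J$, let $U(\sigma)$ be the set of its zero entries. In each generator $\pm d\in F_{U(\sigma)}$, so it suffices to prove

$$\bigl(g(\tau)-g(s)\bigr)Y^\sigma\in\mathcal K\quad\text{for all }g\in F_{U(\sigma)}. \tag{3}$$

Let $U=U(\sigma)$ be rich. Every $\rho\in\{\pm1\}^U$ occurs with this $\sigma$. Hence (3) holds for

$$g=\sum_\rho\bigl(a_\rho\cos(\rho\cdot\beta)+b_\rho\sin(\rho\cdot\beta)\bigr)$$

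whenever all $a_\rho>0$. By Lemma 2(a), every $g\in F_U$ has such an expansion with real coefficients. The constant 1 has one with all $a_\rho=2^{-|U|}$, because the mean of the $\cos(\rho\cdot\beta)$ is $\prod_U\cos\beta_\iota$. Adding a large constant to $g$ proves (3).

Suppose $U(\sigma)$ is not rich. Then some block of $\sigma$ has at least seven nonzero entries, and four of them are equal. Let $\ell$ be the form of this block. Let $a_1,\dots,a_4\in A$ and $Y_1,\dots,Y_4$ correspond to these four entries. With $t=\ell(\tau)\ne t'=\ell(s)$,

$$a_k''\,\frac{1+Y_k}{1-Y_k}=\frac{1-a_k'(t+t')+|a_k|^2tt'}{i(t-t')}.$$

The four vectors $(1,a_k',|a_k|^2,a_k'')$ are linearly independent. Choose real $b_k$ for which their combination is $(0,0,0,1)$. Then, identically in $s,\tau$,

$$\sum_kb_ka_k''(1+Y_k)\prod_{l\ne k}(1-Y_l)=0.$$

The constant term of this polynomial is 1. Thus 1 is a real combination of nonempty products of distinct $Y_k$. By conjugation the same is true for the $Y_k^{-1}$.

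Multiplying $Y^\sigma$ by the appropriate one of these two identities expresses it as a real combination of $Y^{\sigma'}$ with $\sigma'\in\{-1,0,1\}^J$ and $U(\sigma')\supsetneq U(\sigma)$. Since $F_U$ is a linear space increasing with $U$, (3) follows by downward induction on $|U|$. ∎

A *square* is a group of four objects of one type with angles $\theta+k\pi/2$, $k=0,1,2,3$. The *quarter turn* $j\mapsto j^+$ sends each object to the next one in its square.

By Lemma 3, finitely many $K_{\varepsilon,\varepsilon',\alpha}$ generate $\mathcal K$ as a cone. We may assume $4\alpha/\pi\notin\mathbb Z$, replacing $\alpha$ by two neighbouring values if necessary. For each of these generators, take squares of types $\varepsilon,\varepsilon'$ whose angles differ by $2\alpha$. Add one square of every type, and choose the angles so that all are distinct. This collection is the *module*. Its number of objects $\nu$ is an absolute constant.

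For objects $j,l$ of the module, let $K_{jl}$ be the function given by their types and angles. It is symmetric in $j,l$ and invariant under the quarter turn. There are coefficients $c_{jl}>0$, invariant under the quarter turn, with

$$\sum_{j<l}c_{jl}K_{jl}+2^{-156}\sum_\varepsilon K_{\varepsilon^0,\varepsilon,\pi/2}=0. \tag{4}$$

Indeed, start from $c_{jl}=1$. The negative of the left side is a nonnegative combination of the chosen generators. Distribute each coefficient of this combination equally among the four pairs provided for that generator.

*Joining the modules.* Take $q\ge2$ copies of the module, rotated so that all angles remain distinct. The $p$-th copy moves with its own parameter $\tau^p$. Write $\boldsymbol\tau=(\tau^1,\dots,\tau^q)$, and let $z(\boldsymbol\tau)\in\mathbb C^{\nu q}$ be the vector of positions. Place these *circle objects* in the first coordinate plane of $\mathbb R^m$. Add $2(m-2)$ fixed *axis objects* at the points $\pm1$ of the remaining coordinate axes. This gives configurations $X(\boldsymbol\tau)$ of $n=\nu q+2(m-2)$ points which span $\mathbb R^m$ and consist of antipodal pairs. Put

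$$G_1=2^{-156}\sum_\varepsilon v_\varepsilon=\prod_{\iota\in J}\cos(\beta_\iota/2)\in F.$$

Choose a closed ball $B\subset\mathbb R^3$ about 0 so small that:

1) formulas (2) hold on $B^q$, with all distances positive;
2) the Hessian of $1-G_1$ is positive definite on $B$;
3) the map $\boldsymbol\tau\mapsto(d_{jl}(X(\boldsymbol\tau)))$ is an injective immersion of $B^q$.

To see that 3) can be met, take two squares of one module whose types differ in a single entry. They provide a distance $2\sin(\alpha\pm\beta_a(\tau_k^p))$ with $\cos\alpha\ne0$, and this can be done for each $p$ and $k=1,2,3$.

For small $\eta>0$ the set $\Gamma=\{\tau\in B:G_1(\tau)=1-\eta^2\}$ is a smooth connected closed surface inside $B$, on which $\nabla G_1\ne0$.

**Lemma 4.** *There are a real symmetric matrix $M$ with $M\mathbf1=0$ and numbers $c_{jl}>0$, one for each pair of circle objects, such that*

$$h(X)=\operatorname{tr}X^TMX-2\sum c_{jl}d_{jl}(X)$$

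*has zero gradient at $X(\boldsymbol\tau)$ for all $\boldsymbol\tau\in\Gamma^q$.*

*Proof.* Within each module use the coefficients from (4). Let $\mu_j$ be $2^{-156}$ divided by the number of objects of type $\varepsilon_j$ in a module. Then the sum of $\mu_jv_j$ over a module is $G_1$.

Consider two squares in different modules and an object $j$ of the first. The four angles $\alpha_l$ in (2), for $l$ in the second square, have cosines of both signs. We can therefore choose $c_{jl}>0$ with

$$\sum_lc_{jl}\cos\alpha_l=0,\qquad\sum_lc_{jl}\sin\alpha_l=\frac{4\mu\mu'}{(q-1)(1-\eta^2)},$$

where $\mu,\mu'$ are the values of $\mu_j$ on the two squares. Extend this choice by the quarter turn. The same equations hold with the squares interchanged, since this replaces $\alpha_l$ by $\pi-\alpha_l$.

By (2), the resultant $R_j=\sum_lc_{jl}(z_j-z_l)/d_{jl}$ on $\Gamma^q$ is

$$R_j=\sum_{l\ne j\text{ in the module of }j}c_{jl}\frac{z_j-z_l}{d_{jl}}+\mu_je^{i\theta_j}v_j. \tag{5}$$

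The right side depends only on the parameter of the module of $j$, and it belongs to $F^{\mathbb C}$. Let $E$ be the complex span of the $z(\boldsymbol\tau)$, $\boldsymbol\tau\in\Gamma^q$. By Lemma 2(a) there is a linear map $M_0$ on $E$ with $M_0z(\boldsymbol\tau)=R(\boldsymbol\tau)$.

Write $\langle y,z\rangle=\sum\bar y_jz_j$ and consider

$$\langle R(\mathbf s),z(\boldsymbol\tau)\rangle-\langle z(\mathbf s),R(\boldsymbol\tau)\rangle,\qquad\mathbf s,\boldsymbol\tau\in\Gamma^q.$$

By (2) and (5), a module with parameters $s,\tau$ contributes

$$\sum_{j<l}c_{jl}K_{jl}(s,\tau)+2^{-156}\sum_\varepsilon\Bigl(\overline{v_\varepsilon(s)}\,v_\varepsilon(\tau)^2-\overline{v_\varepsilon(s)}^{\,2}v_\varepsilon(\tau)\Bigr).$$

In $K_{\varepsilon^0,\varepsilon,\pi/2}$ we have $d=v_\varepsilon+\bar v_\varepsilon$ and $Y^\sigma=v_\varepsilon(\tau)\overline{v_\varepsilon(s)}$. So this contribution equals the left side of (4) plus $G_1(\tau)-G_1(s)$, which is zero. Hence $\langle M_0y,z\rangle=\langle y,M_0z\rangle$ on $E$.

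If $\pi_E$ is the orthogonal projector onto $E$, then

$$M_1=M_0\pi_E+(M_0\pi_E)^*-\pi_EM_0\pi_E$$

is a Hermitian extension of $M_0$. Its range lies in

$$H=\{z:\ z_{j^+}=iz_j\text{ for all }j\},$$

because all $z(\boldsymbol\tau)$ and $R(\boldsymbol\tau)$ lie there. The space $H$ is orthogonal to $\bar H$ and to $\mathbf1$. Thus $M=M_1+\bar M_1$ is real and symmetric, $M\mathbf1=0$, and $Mz(\boldsymbol\tau)=R(\boldsymbol\tau)$. Extend $M$ by zeros to the axis objects. The last equality then says that $\nabla h(X(\boldsymbol\tau))=0$. ∎

**5. From stationary points to global minimizers.** Let $Z\subset\mathbb R^q$ be a nonempty compact set defined by real equations of the form

$$a_0+\sum_{p=1}^q(a_p\xi_p+b_p\xi_p^2)=0. \tag{6}$$

We select copies of $Z$ among the stationary points by means of a penalty.

For $\Omega\subset B^q$, let $\mathcal M(\Omega)$ be the set of configurations congruent to some $X(\boldsymbol\tau)$, $\boldsymbol\tau\in\Omega$. Let $E(\Omega)\subset H$ be the complex span of the corresponding $z(\boldsymbol\tau)$. Let $\Pi_\Omega$ be the orthogonal projector in $\mathbb R^n$ whose kernel is spanned by $\mathbf1$ and the columns of these $X(\boldsymbol\tau)$. Define

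$$P_\Omega(X)=\|\Pi_\Omega X\|^2+{\sum}'\bigl(d_{jl}(X)-d_{jl}(X(0))\bigr)^2.$$

Here the norm is the Frobenius norm, and $\sum'$ runs over the pairs within one square and the pairs containing an axis object. Their distances are $2$ or $\sqrt2$ throughout the motion. The function $P_\Omega$ is invariant under isometries, vanishes on $\mathcal M(\Omega)$, and satisfies $P_\Omega\ge P_{B^q}$.

If $X$ is centred and $\Pi_\Omega X=0$, then antipodal objects have opposite rows. Moreover, the first two coordinates of the circle objects form a vector in $E(\Omega)\oplus\overline{E(\Omega)}$. Every vector in $E(\Omega)$ has the form

$$z_j=e^{i\theta_j}\lambda_p(e_{\varepsilon_j})\quad(j\text{ in module }p),\qquad\lambda_1(1)=\dots=\lambda_q(1), \tag{7}$$

where $\lambda_p$ is a complex combination of evaluations at points $\tau^p$ with $\boldsymbol\tau\in\Omega$. Below, $C$ denotes various constants independent of $X$ and $\boldsymbol\tau$.

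**Lemma 5.** *In an open neighbourhood $\mathcal N$ of $X(0)$ we have $\operatorname{dist}(X,\mathcal M(B^q))^2\le CP_{B^q}(X)$.*

*Proof.* Write $P_{B^q}=\|\Psi\|^2$, where $\Psi$ is the vector of residuals. By condition 3), small isometries and small $\boldsymbol\tau$ parametrize a submanifold through $X(0)$ on which $\Psi=0$. It suffices to show that the kernel of $d\Psi(X(0))$ is tangent to this submanifold. Then $d\Psi$ is uniformly injective on the nearby normal spaces, and the estimate follows.

Let $\dot X$ be in the kernel. Subtracting a translation, we make the velocities of antipodal objects opposite. The axis points remain an orthonormal frame to first order, so after subtracting an infinitesimal rotation they are at rest. The circle objects then move in their plane, and each square rotates about the origin.

The velocity vector $\dot z$ therefore lies in $H$, and hence in $E(B^q)$. It has the form (7) with $\operatorname{Re}\lambda_p(e_\varepsilon)=0$. By Lemma 2(b), $\lambda_p(g)=i\omega g(0)+c_p\cdot\nabla g(0)$, and by (7) $\omega$ does not depend on $p$. This is a common rotation combined with a variation of $\boldsymbol\tau$. ∎

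Note that $\mathcal N$ does not depend on $\eta$. Fix $a\in A$ and put

$$G_2=\frac12\prod_{\iota\in J}\cos\beta_\iota+\frac12\cos2\beta_a(\tau_2),\qquad G_3=\sin\beta_a(\tau_1).$$

Since each form is listed twice, $G_3$ and $G_3^2$ belong to $F$, and $\cos2\beta_a(\tau_2)$ is the mean of two of the $e_\varepsilon$. Hence $G_2$ is a convex combination of all the $e_\varepsilon$ with coefficients at least $2^{-157}$.

Let $Q$ be the quadratic Taylor term of $1-G_1$. It is positive definite, and the quadratic term of $1-G_2$ is $Q_2=2Q+\beta_a'(0)^2\tau_2^2$. Fix $b$ slightly greater than 2. The system $Q=1$, $Q_2=b$, $\tau_1=0$ describes an ellipse cut by two parallel lines near its centre. It has exactly four solutions, all regular.

On $\Gamma$ we have $|\tau|=O(\eta)$. Rescaling by $\eta$ and applying the implicit function theorem, we see that for small $\eta$ the system

$$G_1=1-\eta^2,\qquad G_2=1-b\eta^2 \tag{8}$$

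together with $G_3=0$ also has exactly four solutions in $B$, all regular. So there is a closed interval $I$ about 0 such that the solutions of (8) in $B$ with $G_3\in I$ form four disjoint arcs. Each arc is mapped diffeomorphically onto $I$ by $G_3$.

Scaling preserves the form (6), so we may assume $Z\subset I^q$. Put

$$\Theta=\{\boldsymbol\tau\in B^q:\ \text{each }\tau^p\text{ satisfies (8), and }(G_3(\tau^1),\dots,G_3(\tau^q))\in Z\}.$$

This subset of $\Gamma^q$ is a disjoint union of $4^q$ copies of $Z$.

Every defining equation of $\Theta$ has the form $\sum_pg_p(\tau^p)=0$ with $g_p\in F$. By Lemma 2(a), its left side equals $\langle y,z(\boldsymbol\tau)\rangle$ for a fixed $y\in H$. This vector is orthogonal to $E(\Theta)$, to $\overline{E(\Theta)}$ and to $\mathbf1$. Consequently

$$\Bigl|\sum_pg_p(\tau^p)\Bigr|\le C\|\Pi_\Theta X(\boldsymbol\tau)\|,\qquad\boldsymbol\tau\in B^q. \tag{9}$$

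**Lemma 6.** *If $\eta$ is small enough, the zero set of $P_\Theta$ is $\mathcal M(\Theta)$, and $\operatorname{dist}(X,\mathcal M(\Gamma^q))^2\le CP_\Theta(X)$ for all $X$.*

*Proof.* Let $P_\Theta(X)=0$. After an isometry, the axis objects are in their original places and every square is inscribed in the unit circle, with one of its two orientations. Write the position vector as $z=z^++z^-$, where $z^+\in E(\Theta)$ and $z^-\in\overline{E(\Theta)}$. On each square one of these summands vanishes. Thus the functionals representing $z^+$ in (7) satisfy $|\lambda_p(e_\varepsilon)|\in\{0,1\}$.

By a reflection and a rotation, put one square of type $\varepsilon^0$ in its original place. Then $\lambda_p(1)=1$ for all $p$. Since $G_2(\tau^p)=1-b\eta^2$ on $\Theta$, we get $\lambda_p(G_2)=1-b\eta^2$. The representation of $G_2$ as a convex combination gives

$$|\lambda_p(e_\varepsilon)-1|^2\le2\bigl(1-\operatorname{Re}\lambda_p(e_\varepsilon)\bigr)\le2^{158}b\eta^2.$$

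For small $\eta$ it follows that $z^-=0$ and $X\in\mathcal N$. By Lemma 5, $X$ is congruent to some $X(\boldsymbol\tau)$ with $\boldsymbol\tau\in B^q$. By (9), $\boldsymbol\tau\in\Theta$. This proves the first assertion.

Now let $X\in\mathcal N$. By Lemma 5, a congruent copy of $X$ lies within $C\sqrt{P_\Theta(X)}$ of some $X(\boldsymbol\tau)$. Then (9) gives $|G_1(\tau^p)-1+\eta^2|\le C\sqrt{P_\Theta(X)}$. As $\Gamma$ is a regular level set inside the compact ball $B$, a bound of the same form holds for $\operatorname{dist}(\tau^p,\Gamma)$. This proves the estimate for all configurations congruent to points of $\mathcal N$.

The remaining centred configurations form a closed set on which $P_\Theta>0$. On centred configurations, $\|\Pi_\Theta X\|^2$ plus the sum of squared antipodal distances is a positive definite quadratic form. Since $(d-2)^2\ge d^2/2-4$, we have $P_\Theta(X)\ge\|X\|^2/C-C$. Hence $1+\|X\|^2\le CP_\Theta(X)$ on that closed set, and the estimate holds there too. ∎

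Since $\Gamma^q$ is connected, Lemma 4 shows that $h$ has a constant value $h_0$ and zero gradient on $\mathcal M(\Gamma^q)$. On this set all distances are bounded away from zero. For vectors $x\ne0$ and $y$,

$$0\le|y|-\frac{x\cdot y}{|x|}\le\frac{|y-x|^2}{2|x|}.$$

Therefore, for all $X$ and a suitable constant $C_0$,

$$|h(X)-h_0|\le C\operatorname{dist}(X,\mathcal M(\Gamma^q))^2\le C_0P_\Theta(X).$$

The set of global minimizers of $h+(C_0+1)P_\Theta$ is thus exactly $\mathcal M(\Theta)$.

For any symmetric matrix $L$ with $L\mathbf1=0$ we have $\operatorname{tr}X^TLX=-\sum_{j<l}L_{jl}d_{jl}^2$. So, up to a constant,

$$h+(C_0+1)P_\Theta=\sum_{j<l}(w_{jl}'d_{jl}^2-2c_{jl}'d_{jl}).$$

All $c_{jl}'$ are positive: $h$ covers the pairs of circle objects, and $P_\Theta$ covers the other pairs. The $w'_{jl}$ may have either sign.

To correct this, let $j^*$ be the antipode of $j$ and let $\bar x$ be the centroid. The function

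$$P_*=\sum_{j<l}d_{jl}^2-2n\sum_{\{j,j^*\}}d_{jj^*}+n^2=\frac n2\sum_{\{j,j^*\}}\Bigl(|x_j+x_{j^*}-2\bar x|^2+(d_{jj^*}-2)^2\Bigr)$$

is nonnegative and vanishes on $\mathcal M(\Theta)$. For every $\kappa>0$, the set of global minimizers of

$$P_*+\kappa\bigl(h+(C_0+1)P_\Theta\bigr)$$

is again $\mathcal M(\Theta)$. The coefficient of $d_{jl}^2$ is $w_{jl}=1+\kappa w_{jl}'$, and the coefficient of every $d_{jl}$ is negative. For small $\kappa$, completing the squares gives (1), up to a constant, with positive weights and dissimilarities. By condition 3) its solution set is homeomorphic to $\Theta$. We have proved the main result.

**Theorem 2.** *There is an absolute constant $\nu$ with the following property. Let $m\ge2$ and $q\ge2$, and let $Z\subset\mathbb R^q$ be a nonempty compact set defined by equations of the form* (6). *Then some positive problem with $n=\nu q+2(m-2)$ objects has a solution set homeomorphic to the disjoint union of $4^q$ copies of $Z$. All its global minimizers span $\mathbb R^m$, and its weights can be taken arbitrarily close to 1.*

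**6. Limits of regularization.** Any polynomial system can be brought to the form (6) by introducing a variable for each intermediate result. A multiplication $\xi=\xi'\xi''$ is replaced by $\zeta=\xi'+\xi''$ and $2\xi=\zeta^2-\xi'^2-\xi''^2$. A system with $k$ variables and $s$ arithmetic operations becomes one with at most $k+2s$ variables and a homeomorphic zero set. Theorems 1 and 2 now give the following description.

COROLLARY. Fix $m\ge2$. A topological space is homeomorphic to a connected component of the solution set of a positive problem in $\mathbb R^m$ if and only if it is homeomorphic to a connected component of a compact real algebraic set.

In particular, every closed connected smooth manifold occurs in planar scaling, because it is diffeomorphic to a real algebraic set (Tognoli, 1973). The condition $m\ge2$ is necessary. For $m=1$, *STRESS* is a strictly convex quadratic function of the centred configuration for each ordering of the points, so the solution set is finite.

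**Theorem 3.** *For $m\ge2$, $r\ge1$ and $n=2\nu r+2(m-2)$ there is a positive problem, with weights arbitrarily close to 1, whose solution set is a disjoint union of $r$-dimensional tori. Restrict its STRESS to any smooth submanifold of codimension less than $r+m(m+1)/2$. Then the Hessian of the restriction is singular at every global minimizer of STRESS contained in that submanifold.*

*Proof.* Apply the construction with $q=2r$ to the equations $\xi_{2k-1}^2+\xi_{2k}^2=1$, $k=1,\dots,r$. Then $\Theta$ is a disjoint union of smooth $r$-dimensional tori. The minimizers span $\mathbb R^m$, so the isometry group acts on them freely. By condition 3), through each of them passes a smooth manifold of minimizers of dimension $r+m(m+1)/2$.

The tangent space of this manifold lies in the kernel of the Hessian of $f$. By counting dimensions, it shares a nonzero vector with the tangent space of the given submanifold. Since $\nabla f=0$, the Hessian of the restriction is the restriction of the Hessian, and it is singular. ∎

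Thus, for fixed $m\ge2$ and infinitely many $n$, a regularization which retains a global minimizer and makes the Hessian there positive definite may need at least $(n-2m+4)/(2\nu)$ constraints beyond those removing the isometries. There are only $mn$ variables, so the order of this bound cannot be improved. The minimizers in the examples have distinct points and are non-degenerate in the sense of Žilinskas (1996).

Theorem 3 concerns the hypothesis of the quadratic convergence theorem. It does not bound the speed of a particular algorithm, since fast convergence to non-isolated minima is possible (Rebjock and Boumal, 2023). The constant $\nu$ is very large, and no attempt was made to reduce it. Whether Theorems 2 and 3 hold with exactly equal weights, or with dissimilarities satisfying the triangle inequality, is not decided here.

## REFERENCES

Connelly, R., and W. Whiteley (1996). Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics*, **9**, 453–491.

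Enciso, A., and D. Peralta-Salas (2026). The finiteness conjecture for equilibria of electric fields generated by point charges of one sign. *Preprint*, arXiv:2609.03965.

Kapovich, M., and J.J. Millson (2002). Universality theorems for configuration spaces of planar linkages. *Topology*, **41**, 1051–1107.

de Leeuw, J. (1984). Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, **49**, 111–113.

de Leeuw, J. (1988). Convergence of the majorization method for multidimensional scaling. *Journal of Classification*, **5**, 163–180.

de Leeuw, J. (1993). Fitting distances by least squares. *Preprint* 130, UCLA.

de Leeuw, J. (2024). Convergence of SMACOF. *Preprint*, arXiv:2407.12945.

de Leeuw, J., and P.J.F. Groenen (1997). Inverse multidimensional scaling. *Journal of Classification*, **14**, 3–21.

Mnëv, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Mathematics*, Vol. 1346. Springer, Berlin. pp. 527–543.

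Nurowski, P. (2026). Continuous families of central configurations for even-power homogeneous potentials. *Preprint*, arXiv:2610.04136.

Rebjock, Q., and N. Boumal (2023). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Preprint*, arXiv:2303.00096.

Schenk, M., S.D. Guest and J.L. Herder (2007). Zero stiffness tensegrity structures. *International Journal of Solids and Structures*, **44**, 6569–6583.

Sullivan, D. (1971). Combinatorial invariants of analytic spaces. In *Lecture Notes in Mathematics*, Vol. 192. Springer, Berlin. pp. 165–168.

Tognoli, A. (1973). Su una congettura di Nash. *Annali della Scuola Normale Superiore di Pisa*, **27**, 167–185.

Žilinskas, A. (1996). A quadratically converging algorithm of multidimensional scaling. *Informatica*, **7**(2), 268–274.
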